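\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}

\newcommand{\ev}{\mathbf{e}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\dv}{\boldsymbol{\delta}}
\newcommand{\zerov}{\mathbf{0}}
\newcommand{\onev}{\mathbf{1}}
\newcommand{\Bm}{\mathbf{B}}
\newcommand{\Dm}{\mathbf{D}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Lm}{\mathbf{L}}
\newcommand{\Tm}{\mathbf{T}}
\newcommand{\Um}{\mathbf{U}}
\newcommand{\Wm}{\mathbf{W}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Vc}{\mathcal{V}}

\begin{document}

\title{A Short Proof of the Variational Reconstruction Bound for Bandlimited Graph Signals}
\author{Claude}
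\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the error bound of Anis, Gadde and Ortega for recovering an
$\omega$-bandlimited graph signal by minimizing $\|\Lm^m\yv\|$ subject to its
samples on a set $\Sc$. It states that the relative error is at most
$2(\omega/\Omega_k(\Sc))^m$ for all $k\le m$, where $\Omega_k(\Sc)$ is a cutoff
estimate computed from $\Lm^k$. We give a self-contained proof of a few lines.
After a rescaling, the energies of the error under successive powers of $\Lm$
form a sequence whose second differences are squares. This identity, with the
theorems of Pythagoras and Parseval, is all that is needed. The proof applies
to every normal operator and removes the factor $2$. One more line doubles the
exponent. The bound was also asserted for non-normal operators. We show that
it is false in that generality, and we prove a corrected form for every
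diagonalizable operator.
\end{abstract}

\section{Introduction}
A signal on the nodes of a graph can often be inferred from a small part of
its values, provided that it varies slowly across the edges. Variation is
measured by a matrix $\Lm$, such as a graph Laplacian, and slowly varying
signals are modeled as combinations of the eigenvectors with small
eigenvalues. Since these eigenvectors are expensive to obtain, one would like
both the reconstruction and its error guarantee to involve only powers of
$\Lm$.

Anis, Gadde and Ortega~\cite{AGO} gave such a guarantee. They attach to a
sampling set $\Sc$ a sequence of cutoff estimates $\Omega_k(\Sc)$. Their
Theorem~2 states that the interpolant $\hat\fv_m$ with the least value of
$\|\Lm^m\hat\fv_m\|$ satisfies
\begin{equation}
\|\hat\fv_m-\fv\|\le 2\left(\frac{\omega}{\Omega_k(\Sc)}\right)^{m}\|\fv\|,
\qquad k\le m,
\label{eq:ago}
\end{equation}
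whenever $\fv$ has bandwidth at most $\omega$. This bound justifies choosing
samples so as to make $\Omega_k(\Sc)$ large. In this paper, we give a simpler
proof of it.

\subsection{Related work}
\subsubsection{Proofs of the bound}
The first result of this kind is due to Pesenson~\cite{Pes09}. It covers
$k=1$ and $m$ a power of two, for the normalized Laplacian, which is shifted
by $\varepsilon\Id$ if it is singular. His plan is to bound the error by its
energy, the energy of the error by that of the signal, and the latter by the
bandwidth. The first step rests on a lemma that raises the exponent in a
Poincar\'e inequality, proved in~\cite{Pes08} by splitting a spectral integral
at the cutoff.

The proof in~\cite{AGO} follows the same plan and reaches all $k\le m$ through
the \emph{spectral proxies} $\omega_k(\xv)=(\|\Lm^k\xv\|/\|\xv\|)^{1/k}$. It
shows by Jensen's inequality that they increase with $k$, shows by a limiting
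argument that they tend to the bandwidth, and deduces an ordering of the
cutoff estimates. These facts are then fed into a chain of five inequalities.
This is the simplest earlier proof of~\eqref{eq:ago} that we know. The proxy
method has since been extended to other inner products~\cite{GON} and to
multigraphs~\cite{PM}.

\subsubsection{Sources of the ideas used here}
We keep Pesenson's plan. The orthogonality of a minimum-energy interpolant to
the signals that vanish on the samples is classical in spline theory, and
appears for graphs in~\cite{Pes09,WNW}. The expression
$\|\xv\|^2-2\|\Bm\xv\|^2+\|\Bm^2\xv\|^2$ is familiar in operator theory, for
instance from Agler's work on hypercontractions~\cite{Agler}. The doubling of
the exponent in Corollary~\ref{cor:double} is an instance of Schaback's
doubling trick~\cite{Schaback}; see also~\cite{SK}.

\subsection{Contributions of this work}
\begin{enumerate}
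\item We prove~\eqref{eq:ago}, with $1$ in place of $2$, for all $k\le m$ and
all normal $\Lm$, in particular all symmetric $\Lm$. The expansion of a single
square replaces the theory of spectral proxies.
\item We deduce the bound $\min(q,q^2)\|\fv\|$, where
$q=(\omega/\Omega_k(\Sc))^m$, and show that no smaller function of $q$ is
valid.
\item In~\cite{AGO}, the bound is asserted for a list of operators that
includes two non-normal families. We show that it fails for both, so that some
restriction is unavoidable, and we prove a corrected bound that covers the
whole list.
\end{enumerate}
Section~\ref{sec:background} fixes the notation. Section~\ref{sec:main}
contains the proof and its sharpening, and Section~\ref{sec:nonnormal} treats
non-normal operators. Section~\ref{sec:conclusion} concludes.

\section{Background}
\label{sec:background}
\subsection{Notation}
Let $G$ be a graph on $\Vc=\{1,\dots,N\}$, with weight matrix $\Wm$ and degree
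matrix $\Dm$. Signals are vectors in $\mathbb{R}^N$, and $\|\cdot\|$ is the
Euclidean norm or the induced matrix norm. The sampling set $\Sc$ is a proper
subset of $\Vc$. We write $\xv_\Sc$ for the restriction of $\xv$ to $\Sc$, and
$L_2(\Sc^c)$ for the space of signals with $\xv_\Sc=\zerov$.

\subsection{Bandlimited Signals}
As in~\cite{AGO}, the variation operator $\Lm$ is a real diagonalizable
$N\times N$ matrix. Its eigenvalues $\lambda_i$, possibly complex, are ordered
by increasing modulus, and its eigenvectors $\uv^i$ are the columns of $\Um$.
The graph Fourier transform of $\fv$ is $\tilde\fv=\Um^{-1}\fv$. For
$\omega\ge0$, the space $PW_\omega(G)$ consists of the signals with
$\tilde\fv_i=0$ whenever $|\lambda_i|>\omega$.

The matrix $\Lm$ is \emph{normal} if $\Lm^\top\Lm=\Lm\Lm^\top$. In that case we
take $\Um$ unitary. Normality also gives $\|\Lm^\top\yv\|=\|\Lm\yv\|$ for all
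$\yv$, as one sees by squaring both sides.

\subsection{Cutoff Estimates and Reconstruction}
For integers $k,m\ge1$, define
\begin{align}
\Omega_k(\Sc)&=\min_{\xv\in L_2(\Sc^c),\ \xv\ne\zerov}
\left(\frac{\|\Lm^k\xv\|}{\|\xv\|}\right)^{1/k},
\label{eq:cutoff}\\
\hat\fv_m&\in\argmin_{\yv\in\mathbb{R}^N,\ \yv_\Sc=\fv_\Sc}\|\Lm^m\yv\|.
\label{eq:recon}
\end{align}
Problem~\eqref{eq:recon} is a least squares problem, so it has a solution, and
our results apply to any solution. We assume $\Omega_k(\Sc)>0$ throughout,
since otherwise~\eqref{eq:ago} says nothing.

\section{Error Bound for Variational Reconstruction}
\label{sec:main}
\subsection{The Bound and Its Proof}
The idea is to measure frequency in units of the cutoff. The definition of
$\Omega_k(\Sc)$ then says that $k$ applications of the operator do not shrink
the error. Convexity shows that further applications do not shrink it either.

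\begin{theorem}
\label{thm:main}
Let $\Lm$ be normal, $\fv\in PW_\omega(G)$ and $1\le k\le m$. Then
\begin{equation}
\|\hat\fv_m-\fv\|\le\left(\frac{\omega}{\Omega_k(\Sc)}\right)^m\|\fv\|.
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Put $\Bm=\Lm/\Omega_k(\Sc)$, $\ev=\fv-\hat\fv_m$ and $s_j=\|\Bm^j\ev\|^2$.
Since $\ev$ vanishes on $\Sc$, \eqref{eq:cutoff} gives $s_0\le s_k$. With
$\xv=\Bm^j\ev$, normality gives $\|\Bm^\top\Bm\xv\|=\|\Bm^2\xv\|$, so
\begin{equation}
s_j-2s_{j+1}+s_{j+2}=\|\xv-\Bm^\top\Bm\xv\|^2\ge0 .
\label{eq:square}
\end{equation}
Thus the increments of $(s_j)$ are nondecreasing. One of the first $k$ is
nonnegative, hence so are all later ones, and $s_0\le s_k\le s_m$.

Every $\hat\fv_m+t\ev$ with $t\in\mathbb{R}$ is feasible in~\eqref{eq:recon},
so minimality at $t=0$ gives $\Bm^m\hat\fv_m\perp\Bm^m\ev$. These two vectors
add up to $\Bm^m\fv$. By Pythagoras and Parseval,
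\begin{align*}
\|\ev\|^2\le s_m\le\|\Bm^m\fv\|^2
&=\sum_{|\lambda_i|\le\omega}
\left|\frac{\lambda_i}{\Omega_k(\Sc)}\right|^{2m}|\tilde\fv_i|^2\\
&\le\left(\frac{\omega}{\Omega_k(\Sc)}\right)^{2m}\|\fv\|^2. \qedhere
\end{align*}
\end{proof}

Note that the proof uses no property of the spectral proxies, takes no limit,
and never mentions $\Omega_m(\Sc)$. The saving comes from the rescaling.
Comparing $\omega_k(\ev)$ with $\omega_m(\ev)$, whether by Jensen's or by
H\"older's inequality, is a statement about the \emph{logarithmic} convexity of
$(s_j)$. After rescaling, only the implication
$s_0\le s_k\Rightarrow s_0\le s_m$ is needed. Ordinary convexity suffices for
this, and it is the polynomial identity~\eqref{eq:square}, which requires no
eigenvectors.

\subsection{Tightness}
The same two facts, $s_0\le s_m$ and orthogonality, give more in the range
$\omega<\Omega_k(\Sc)$, where the reconstruction converges.

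\begin{corollary}
\label{cor:double}
Under the hypotheses of Theorem~\ref{thm:main}, with
$q=(\omega/\Omega_k(\Sc))^m$,
\begin{equation}
\|\hat\fv_m-\fv\|\le\min(q,q^2)\,\|\fv\|.
\label{eq:double}
\end{equation}
\end{corollary}

\begin{proof}
The matrix $(\Bm^m)^\top\Bm^m$ multiplies $\uv^i$ by
$|\lambda_i/\Omega_k(\Sc)|^{2m}$, so $\|(\Bm^m)^\top\Bm^m\fv\|\le q^2\|\fv\|$.
By the orthogonality found above,
\[
\|\ev\|^2\le s_m=\langle\Bm^m\fv,\Bm^m\ev\rangle\le q^2\|\fv\|\,\|\ev\|.
\]
Combine this with~\eqref{eq:main}.
\end{proof}

\begin{proposition}
For every $q>0$ and every $k=m\ge1$, the factor $\min(q,q^2)$
in~\eqref{eq:double} is best possible, even among symmetric positive definite
$2\times2$ matrices.
\end{proposition}

\begin{proof}
Take $0<p<\min(1,q^{-2})$ and the orthonormal vectors
$\fv=(\sqrt{1-p},\sqrt p)^\top$ and $\gv=(-\sqrt p,\sqrt{1-p})^\top$. Let
$\Lm=\fv\fv^\top+\mu\gv\gv^\top$, where $\mu>0$ solves
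$p+(1-p)\mu^{2m}=q^{-2}$. Set $\omega=1$, $\Sc=\{1\}$ and $\dv=(0,1)^\top$.
Then $\fv\in PW_\omega(G)$ and
$\Omega_m(\Sc)^{2m}=\dv^\top\Lm^{2m}\dv=q^{-2}$, as required. The error is
$c\dv$, where $c$ minimizes $\|\Lm^m(\fv-c\dv)\|$, so
\[
c=\frac{\dv^\top\Lm^{2m}\fv}{\dv^\top\Lm^{2m}\dv}=q^2\sqrt p .
\]
This tends to $\min(q,q^2)$ as $p$ increases to $\min(1,q^{-2})$.
\end{proof}

\section{Non-Normal Variation Operators}
\label{sec:nonnormal}
All operators in Table~I of~\cite{AGO} are symmetric except two: the random
walk Laplacian $\Id-\Dm^{-1}\Wm$ of an undirected graph, and the operator
$\Id-\Wm/|\mu_{\max}|$ of a directed graph, where $|\mu_{\max}|$ is the spectral
radius of $\Wm$. These need not be normal. We now show that~\eqref{eq:ago}
fails for them, and then repair it.

\subsection{A Counterexample}
\begin{proposition}
\label{prop:star}
Let $\Lm=\Id-\Dm^{-1}\Wm$ on the unweighted star with $N\ge17$ nodes, let $\Sc$
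be the set of leaves, and let $\fv$ be the indicator of the center. Then
$\fv\in PW_2(G)$, and~\eqref{eq:ago} with $\omega=2$ fails for all
$1\le k\le m$.
\end{proposition}

\begin{proof}
Let $\vv$ equal $1$ at the center and $-1$ on the leaves. Then
$\Lm\onev=\zerov$, $\Lm\vv=2\vv$ and $\fv=(\onev+\vv)/2$. Hence
$\fv\in PW_2(G)$ and $\Lm^k\fv=2^{k-1}\vv$. Since $\fv$ spans $L_2(\Sc^c)$,
\begin{equation}
\Omega_k(\Sc)=2\bigl(\sqrt N/2\bigr)^{1/k}.
\label{eq:star}
\end{equation}
All samples are zero, so $\hat\fv_m=\zerov$ and the error is $1$. The right
side of~\eqref{eq:ago} is $2(2/\sqrt N)^{m/k}\le4/\sqrt N<1$.
\end{proof}

The same matrix is the adjacency-based operator of the directed graph with
weight matrix $\Dm^{-1}\Wm$, so the example covers both families. Observe
that~\eqref{eq:star} \emph{decreases} with $k$. The Jensen step in the appendix
of~\cite{AGO} uses weights proportional to
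$\tilde\fv_i\tilde\fv_j(\uv^i)^\top\uv^j$, and these can be negative when the
eigenvectors are not orthogonal; here $\onev^\top\vv=2-N$. In fact, the bound
of the proxies by the bandwidth, on which the proof in~\cite{AGO} relies, holds
only for normal operators (see the Appendix). Theorem~\ref{thm:main} therefore
covers every operator for which that property is true.

\subsection{The Corrected Bound}
Let $\kappa=\|\Um\|\,\|\Um^{-1}\|$ be the condition number of the Fourier
basis. The next result is Theorem~\ref{thm:main} when $\kappa=1$.

\begin{theorem}
\label{thm:general}
Let $\Lm$ be diagonalizable, $\fv\in PW_\omega(G)$ and $1\le k\le m$. Then
\begin{equation}
\|\hat\fv_m-\fv\|\le\kappa^{1+m/k}
\left(\frac{\omega}{\Omega_k(\Sc)}\right)^m\|\fv\|.
\end{equation}
\end{theorem}

\begin{proof}
Put $\Bm=\kappa^{1/k}\Lm/\Omega_k(\Sc)$, with eigenvalues $\beta_i$, and
$\ev=\fv-\hat\fv_m$. By~\eqref{eq:cutoff}, $\kappa\|\ev\|\le\|\Bm^k\ev\|$. The
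sequence
\[
s_j=\|\Um^{-1}\Bm^j\ev\|^2=\sum_i|\beta_i|^{2j}|\tilde\ev_i|^2
\]
has second differences
$\sum_i|\beta_i|^{2j}(1-|\beta_i|^2)^2|\tilde\ev_i|^2\ge0$. With $\theta=k/m$,
convexity gives $s_k\le(1-\theta)s_0+\theta s_m$, and so
\[
\kappa^2\|\ev\|^2\le\|\Um\|^2s_k
\le\kappa^2\bigl[(1-\theta)\|\ev\|^2+\theta\|\Bm^m\ev\|^2\bigr].
\]
Thus $\|\ev\|\le\|\Bm^m\ev\|$. The orthogonality
$\Bm^m\hat\fv_m\perp\Bm^m\ev$ did not use normality, so
$\|\Bm^m\ev\|\le\|\Bm^m\fv\|$. Finally, in the Fourier basis,
\[
\|\Bm^m\fv\|\le\|\Um\|\,\kappa^{m/k}
\left(\frac{\omega}{\Omega_k(\Sc)}\right)^m\|\Um^{-1}\fv\|,
\]
and $\|\Um^{-1}\fv\|\le\|\Um^{-1}\|\,\|\fv\|$.
\end{proof}

A factor exponential in $m/k$ is necessary. For the star, $\Um$ can be taken as
$\Dm^{-1/2}$ times an orthogonal matrix, which gives $\kappa=\sqrt{N-1}$.
By~\eqref{eq:star}, any valid factor in place of $\kappa^{1+m/k}$ is then at
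least $(\kappa/2)^{m/k}$.

For the random walk Laplacian, one can instead change the norm, as
in~\cite{GON}. This operator is self-adjoint for the inner product
$\xv^\top\Dm\yv$. If the corresponding norm is used in~\eqref{eq:cutoff},
in~\eqref{eq:recon} and for the error, then the proofs of
Theorem~\ref{thm:main} and Corollary~\ref{cor:double} apply unchanged, with
transposes read as adjoints.

\section{Conclusion}
\label{sec:conclusion}
We derived the variational reconstruction bound of~\cite{AGO} from the
convexity of one sequence and the orthogonality of one pair of vectors. For
normal operators, the argument improves the constant and the exponent, and the
resulting bound is sharp. For other diagonalizable operators, the original
bound can fail, and the same argument gives a valid one in terms of the
condition number of the Fourier basis. We have not determined the best
dependence on that condition number.

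\appendix[Spectral proxies and normality]
Let $\omega(\fv)=\max\{|\lambda_i|:\tilde\fv_i\ne0\}$ be the bandwidth of a
nonzero signal $\fv$. The following fact explains the hypothesis of
Theorem~\ref{thm:main}. It is not used in any proof above.

\begin{proposition}
The inequality $\omega_k(\fv)\le\omega(\fv)$ holds for all $k\ge1$ and all
$\fv\ne\zerov$ if and only if $\Lm$ is normal.
\end{proposition}

\begin{proof}
For normal $\Lm$, it follows from Parseval's identity. Conversely, assume it
for $k=1$. Apply the Gram--Schmidt process to $\uv^1,\dots,\uv^N$ to obtain an
orthonormal basis $\vv^1,\dots,\vv^N$ of $\mathbb{C}^N$. In this basis, $\Lm$ is
represented by an upper triangular matrix $\Tm$ with $\Tm_{jj}=\lambda_j$.
Since $\Lm$ is real, the span of the eigenvectors with
$|\lambda_i|\le|\lambda_j|$ is closed under conjugation. Hence the real and
imaginary parts of $\vv^j$ lie in $PW_{|\lambda_j|}(G)$. Applying the
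assumption to each part and adding,
\[
|\lambda_j|^2+\sum_{i<j}|\Tm_{ij}|^2=\|\Lm\vv^j\|^2\le|\lambda_j|^2 .
\]
So $\Tm$ is diagonal and $\Lm$ is normal.
\end{proof}

\end{document}
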